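\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper]{geometry}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Tempering and Swapping on the Square Lattice]{Simulated Tempering and Swapping at a First-Order Transition on the Square Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $q\ge5$, the $q$-state Potts model on the $L\times L$ torus has a first-order phase transition, at which Glauber and Swendsen--Wang dynamics need time exponential in $L$. On the complete graph, Bhatnagar and Randall got past the corresponding transition by tempering with entropy dampening distributions.

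We construct \emph{mirror distributions}, which do this on the lattice. They are computable in polynomial time and need no tuning to balance the phases. With them, simulated tempering and swapping with single-site moves mix in polynomial time from every initial state. This holds for every $q\ge 5$ and every temperature, the transition point included. More generally, the construction works for any nearest-neighbor spin system with positive symmetric weights on an even torus, provided that its free energy on a cylinder converges exponentially fast in the circumference. We prove this convergence for the Potts model with $q\ge5$, uniformly in the temperature.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Simulated tempering} \cite{MP} and \emph{swapping}, or parallel tempering \cite{Gey}, are Markov chain samplers for distributions with well separated modes. Both move configurations along a sequence of distributions that begins with an easy one and ends with the target. Usually the sequence is obtained by varying the temperature. Madras and Zheng \cite{MZ} proved that this choice gives polynomial mixing for the mean-field Ising model. General bounds in terms of a partition into modes were later given in \cite{WSH,LS}.

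Bhatnagar and Randall \cite{BR} showed that varying the temperature can fail at a first-order transition. For the 3-state mean-field Potts model, tempering is exponentially slow for every schedule of polynomially many temperatures. They also found a remedy. Their \emph{entropy dampening} distributions multiply the Gibbs weight by a fractional power of a multinomial coefficient, and with these distributions tempering mixes in polynomial time. Rudzis \cite{Ru} has recently proved a polynomial bound for swapping on the mean-field Potts model, also by modifying the entropy.

Mean-field models can be sampled directly, and they were offered in \cite{BR} as a guide to designing tempering algorithms elsewhere. The natural test is a first-order transition in a short-range model. The mean-field constructions do not carry over, since they rely on the energy being a function of the color counts. On a lattice, a configuration between two phases contains droplets or strips. Changes in their shape create barriers that reweighting a global statistic does not appear to remove (see \cite{NH} for numerical evidence).

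The standard example is the Potts model on the square lattice, whose transition at $\beta_c=\log(1+\sqrt q)$ is first order for $q\ge5$ \cite{DGHMT}. On the $L\times L$ torus at $\beta_c$, both Glauber and Swendsen--Wang dynamics have mixing time $e^{\Omega(L)}$. This is due to Borgs, Chayes and Tetali \cite{BCT} for large $q$ and to Gheissari and Lubetzky \cite{GL} for all $q\ge5$. The positive results that we know of require $q$ to be large. Borgs, Chayes, Helmuth, Perkins and Tetali \cite{BCHPT} use contour expansions to sample within error $\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$, in any dimension. Gheissari and Sinclair \cite{GS} show that random-cluster dynamics equilibrates quickly from a suitable random initial phase. For the planar Ising model, Ganguly and Gheissari \cite{GG} have recently proved polynomial mixing from every initial state under a plus boundary condition, which selects a single phase.

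In this paper we give tempering and swapping chains that mix in polynomial time from every initial state on the torus, for every $q\ge5$ and every $\beta$. In particular this covers $\beta_c$, where $q+1$ phases coexist. The swapping chain samples within error $\varepsilon$ in time $L^{O(1)}\log(1/\varepsilon)$.

Our distributions switch the interaction on gradually in space. The difficulty lies at the boundary of the interacting region. A free boundary favors the disordered phase and a monochromatic one favors an ordered phase, in each case by a factor exponential in $L$. Moreover, a bound on the mixing time has to account for exponentially rare states in which many interfaces meet the boundary. We give a boundary row the \emph{square root} of the partition function of a strip of width $O(\log L)$ that joins the row to its own mirror image. As in entropy dampening, this is a fractional power of a weighted count of configurations. The Cauchy--Schwarz inequality then handles all boundary rows at once, whatever phases they contain, and the loss is measured by the free energy of a thin cylinder. So a single thermodynamic estimate implies polynomial mixing. For the Potts model we prove this estimate from the exponential decay theorem of \cite{DGHMT}, without expansions.

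The idea of walking back and forth through partial configurations, guided by rough estimates of the weight of their completions, is due to Sinclair and Jerrum \cite{SJ}. Their estimates are accurate up to a polynomial factor, whereas ours are one-sided and may be exponentially too large. Our use of Cauchy--Schwarz is the basic step of reflection positivity \cite{FILS}.

We point out three limitations. The mirror distributions are computable in polynomial time, but they are not short-range along the boundary. The degree of our polynomial bound grows with the correlation length of the pure phases. Finally, computing the boundary weight uses two dimensions, and we have no corresponding algorithm in higher dimensions.

Sections \ref{sec:spin} and \ref{sec:chains} define the models and the chains, and Section \ref{sec:results} states the theorems. In Section \ref{sec:mirror} we construct the mirror distributions and analyze tempering. Section \ref{sec:swap} treats swapping. In Section \ref{sec:cyl} we prove the free energy estimate for the Potts model.

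\section{Spin Systems and Markov Chains}\label{sec:spin}

A \emph{spin system} is given by a set of spins $[q]=\{1,\dots,q\}$ and a symmetric $q\times q$ matrix $A$ with positive entries. A configuration $x$ on a graph has \emph{weight} $\prod A(x_a,x_b)$, the product being over the edges $ab$. The \emph{partition function} is the sum of the weights. Our target is the \emph{Gibbs distribution} $\pi$, proportional to the weight, on $\Omega=[q]^V$. Here $V$ is the $L\times L$ torus and $n=L^2$. A uniform external field can be absorbed into $A$. The ferromagnetic \emph{Potts model} at inverse temperature $\beta>0$ has $A(a,b)=e^{\beta\mathbf 1\{a=b\}}$, which is positive semidefinite.

Until Section \ref{sec:cyl}, $C$ denotes a constant that may change from line to line and depends only on $q$ and on an upper bound for $\max A/\min A$.

\subsection{Transfer Matrices}
For a row $\xi\in[q]^w$ let
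\[
h(\xi)=\prod_{i<w}A(\xi_i,\xi_{i+1}),\qquad h^\circ(\xi)=h(\xi)A(\xi_w,\xi_1).
\]
The transfer matrix of a strip of width $w$ is
\[
S_w(\xi,\eta)=h(\xi)^{1/2}\,\prod_{i=1}^wA(\xi_i,\eta_i)\;h(\eta)^{1/2}.
\]
The transfer matrix $T_w$ of a cylinder of circumference $w$ is defined in the same way with $h^\circ$ in place of $h$. Both are symmetric, and both are positive semidefinite if $A$ is. Let $\lambda_w=\|T_w\|$ be the largest eigenvalue of $T_w$. All norms are Euclidean.

The \emph{free energy} $f$ is the limit of $w^{-2}$ times the logarithm of the partition function of a $w\times w$ box. As the weights are positive, it exists and does not depend on the boundary condition, and $w^{-1}\log\lambda_w\to f$. We define the \emph{finite-size correction}
\[
\Delta(w)=\log\lambda_w-wf .
\]
It does not change when $A$ is multiplied by a constant. We have
\begin{equation}\label{eq:nonneg}
\Delta(w)\ge0\quad\text{if $w$ is even or $A$ is positive semidefinite.}
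\end{equation}
Indeed, reading a $w\times b$ torus in its two directions, as in \cite{CW}, gives $\lambda_b^w\le\Tr T_b^w=\Tr T_w^b\le q^w\lambda_w^b$. Now take $b$th roots and let $b\to\infty$.

\subsection{Markov Chains}
The \emph{mixing time} $\tau(\varepsilon)$ is the number of steps after which the total variation distance to stationarity is at most $\varepsilon$ from every initial state. We always take $\varepsilon\le1/2$.

Given a graph of moves and positive weights $p$ on its vertices, set
\[
\D_p(g)=\sum_{\text{edges }\{a,b\}}\min(p(a),p(b))\,(g(a)-g(b))^2 .
\]
Let $p$ be a probability distribution. Consider a lazy Metropolis chain for $p$ whose symmetric proposal uses each edge with probability at least $\alpha$. If $\Var_p(g)\le B\,\D_p(g)$ for all $g$, then the spectral gap is at least $\alpha/B$, and hence \cite[Chapters 12 and 13]{LPW}
\begin{equation}\label{eq:mix}
\tau(\varepsilon)\le\Big\lceil\frac B\alpha\log\frac1{\varepsilon\min p}\Big\rceil .
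\end{equation}
We also use the Efron--Stein inequality. Under a product measure, it bounds the variance by the sum of the expected variances in the single coordinates.

\section{Simulated Tempering and Swapping}\label{sec:chains}

Let $\pi_0,\dots,\pi_M=\pi$ be positive distributions on $\Omega$. A \emph{level move} at level $i$ proposes a uniformly random spin at a uniformly random site, and accepts by the Metropolis rule for $\pi_i$. We use the chains of \cite{BR}, made lazy by holding with probability $1/2$. When a chain does not hold, it chooses between its two kinds of move with equal probability.

\subsection{Simulated tempering}
The states are pairs $(x,i)$, with stationary probability $\pi_i(x)/(M+1)$. The chain either makes a level move at level $i$, or proposes $j=i\pm1$ with equal probability and goes to $(x,j)$ with probability $\min(1,\pi_j(x)/\pi_i(x))$. Proposals outside $\{0,\dots,M\}$ are rejected. We write $\D$ for the form $\D_p$ of this graph of moves with $p(x,i)=\pi_i(x)$.

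\subsection{Swapping}
The states are lists $(x_0,\dots,x_M)$ of \emph{replicas}, with stationary distribution $\Pi=\pi_0\times\dots\times\pi_M$. The chain either makes a level move in a random coordinate, or proposes to exchange a random pair of adjacent replicas and accepts by the Metropolis rule for $\Pi$. Unlike tempering, it can be run without knowing the normalizing constants of the $\pi_i$.

In both chains every move is proposed with probability at least $1/(4qn(M+1))$.

\section{Results for Lattice Models}\label{sec:results}

The mirror distributions are defined in Section \ref{sec:def}. They depend on one integer parameter $R$ and have $M\le L^4$. We call the resulting chains \emph{Mirror-tempering} and \emph{Mirror-swap}. In running times, arithmetic operations and powers of real numbers have unit cost.

\begin{maintheorem}\label{thm:potts}
Let $q\ge5$ and $\beta>0$. There are constants $C_1(q)$, $L_0(q)$ and $C_2(q,\beta)$ such that the following holds for $L\ge L_0$ and $R=\lceil C_1\log L\rceil$. Mirror-tempering and Mirror-swap for the $q$-state Potts model on the $L\times L$ torus have mixing time
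\[
\tau(\varepsilon)\le L^{C_2}\log(1/\varepsilon),
\]
and a step of Mirror-swap takes at most $L^{C_2}$ operations. The constant $C_2$ is uniform over bounded intervals of $\beta$, including those that contain $\beta_c$.

The same bounds hold for $q\in\{2,3,4\}$ and $\beta\ne\beta_c$, with all constants depending on $\beta$.
\end{maintheorem}

This follows from a bound for arbitrary spin systems, which assumes nothing about their phases or about mixing at any one level.

\begin{maintheorem}\label{thm:general}
Consider any spin system, and suppose that $L$ is even or that $A$ is positive semidefinite. For $2\le R\le L/2$, Mirror-tempering and Mirror-swap have mixing time
\[
\tau(\varepsilon)\le L^{C}\exp\big(CR+CL\,\Delta(2R)\big)\log(1/\varepsilon).
\]
A step of Mirror-swap takes at most $L^Ce^{CR}$ operations.
\end{maintheorem}

Thus both bounds are polynomial, for a suitable $R=O(\log L)$, whenever $\Delta$ decays exponentially. Exponentially small finite-size corrections at a first-order transition are known from contour expansions at very low temperature or large $q$ \cite{BI,BKM}. We prove them in the whole first-order regime of the planar Potts model.

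\begin{maintheorem}\label{thm:cyl}
For $q\ge5$ there are $c(q)>0$ and $w_0(q)$ such that the Potts model satisfies
\[
0\le\Delta(w)\le e^{-cw}\qquad\text{for all }\beta>0\text{ and }w\ge w_0 .
\]
The same holds for $q\in\{2,3,4\}$ and $\beta\neq\beta_c$, with $c$ and $w_0$ depending on $\beta$.
\end{maintheorem}

Theorem \ref{thm:potts} follows from these two theorems by choosing $C_1$ so that $L\Delta(2R)\le1$.

\section{Tempering with Mirror Distributions}\label{sec:mirror}

In this section and the next we assume the hypotheses of Theorem \ref{thm:general}. We write $X\lesssim Y$ if $X\le e^{CR}Y$, and $X\approx Y$ if also $Y\lesssim X$.

\subsection{Mirror Distributions}\label{sec:def}
Let $\xi\in[q]^w$. In the grid $\{1,\dots,w\}\times\{0,\dots,2R\}$, fix both row $0$ and row $2R$ to be $\xi$, and delete the edges inside these two rows. Let $Z(\xi)$ be the sum of the weights over the remaining spins. The \emph{mirror weight} of $\xi$ is
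\[
m(\xi)=Z(\xi)^{1/2},
\]
and the empty word has mirror weight $1$. A column of the grid has $q^{2R-1}$ configurations, so dynamic programming over the columns computes $m(\xi)$ in $we^{CR}$ operations.

Number the rows of the torus $0,\dots,L-1$ and its columns $1,\dots,L$. Let $J=\lfloor L/R\rfloor-2$ and $d=L-JR$, so that $2R\le d<3R$. Divide the rows into \emph{bands}. Band $0$ is row $0$. For $1\le j\le J$, band $j$ consists of rows $(j-1)R+1,\dots,jR$. Band $J+1$ consists of the remaining $d-1$ rows.

Let $F_{j,i}$ be the union of the bands before band $j$ and the first $i$ columns of band $j$. Since $F_{j,L}=F_{j+1,0}$, these sets form a chain
\[
\emptyset=F_0\subset F_1\subset\dots\subset F_N=V,\qquad N=L\lfloor L/R\rfloor ,
\]
in which each step adds a vertical segment of fewer than $3R$ sites.

The \emph{sides} of $F_{j,i}$ are the horizontal pieces of its boundary. Writing $x_r(a,b]$ for the spins of row $r$ in columns $a+1,\dots,b$, they are
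\[
\begin{array}{ll}
x_0(0,i],\ \text{ counted twice} &\text{if } j=0,\\[2pt]
x_0(0,L],\quad x_{jR}(0,i],\quad x_{(j-1)R}(i,L]\qquad&\text{if } 1\le j\le J,\\[2pt]
x_0(i,L],\quad x_{JR}(i,L]&\text{if } j=J+1 .
\end{array}
\]
For $F$ in the chain define
\[
W_F(x)=\prod_{\text{edges $ab$ inside }F}A(x_a,x_b)\ \prod_{\text{sides $\xi$ of }F}m(\xi).
\]
Let $\rho_k$ be the distribution on $\Omega$ proportional to $W_{F_k}$. Under $\rho_k$ the spins outside $F_k$ are uniform and independent of each other and of the rest. In particular $\rho_0$ is uniform, and $\rho_N=\pi$.

The \emph{mirror distributions} interpolate geometrically between consecutive $\rho_k$:
\[
\pi_{kn+a}\ \propto\ \rho_k^{1-a/n}\rho_{k+1}^{a/n}\qquad(0\le k<N,\ \ 0\le a\le n),\qquad M=Nn .
\]
Up to normalization, each can be evaluated in $L^Ce^{CR}$ operations. This proves the last statement of Theorem \ref{thm:general}.

\subsection{Polynomial Mixing of Mirror-tempering}
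The property we need is that no configuration of $F_j$, however rare, is much more likely at a later stage than at stage $j$. Its proof is in Section \ref{sec:domproof}.

\begin{lemma}\label{lem:dom}
Let $K=\exp(CR+CL\Delta(2R))$, with $C$ large enough.
\begin{enumerate}[(i)]
\item For all $k$ and $x$ we have $\rho_{k+1}(x)\approx\rho_k(x)$.
\item For $j\le k$, the marginal of $\rho_k$ on $F_j$ is pointwise at most $K$ times the marginal of $\rho_j$ on $F_j$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:st}
There is $\Lambda\lesssim MK^2$ such that, for every function $g$ on $\Omega\times\{0,\dots,M\}$ and all levels $s,t$,
\[
\sum_{x,x'}\pi_s(x)\pi_t(x')\big(g(x,s)-g(x',t)\big)^2\le\Lambda\,\D(g).
\]
\end{lemma}

\begin{proof}
Let $k(i)=\lfloor i/n\rfloor$ and $\sigma_i=\rho_{k(i)}$. By Lemma \ref{lem:dom}(i) we have $\pi_i\approx\sigma_i$. So we may replace $\pi_i$ by $\sigma_i$ on both sides of the inequality.

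Let $g_i=g(\cdot,i)$, and let $\bar g_i$ be its average over the spins outside $F_{k(i)}$. Put
\[
U_i=\E_{\sigma_i}(g_i-\bar g_i)^2,\qquad
U_i'=\sum_x\min(\sigma_i(x),\sigma_{i+1}(x))\,(g_{i+1}(x)-g_i(x))^2 .
\]
The averaged spins are independent and uniform under $\sigma_i$. By Efron--Stein, $U_i$ is at most the part of $\D(g)$ that comes from level moves at level $i$. Hence $\sum_iU_i+\sum_iU'_i\le\D(g)$.

The function $\bar g_0$ is constant, and
\[
g_s-\bar g_0=(g_s-\bar g_s)+\sum_{i<s}(\bar g_{i+1}-\bar g_i).
\]
The $i$th term of the sum depends only on the spins in $F_{k(i+1)}$. Applying part (ii) of Lemma \ref{lem:dom} and then part (i), we get
\begin{align*}
\E_{\sigma_s}(\bar g_{i+1}-\bar g_i)^2
&\le K\,\E_{\sigma_{i+1}}(\bar g_{i+1}-\bar g_i)^2\\
&\le K^2\sum_x\min(\sigma_i(x),\sigma_{i+1}(x))\,(\bar g_{i+1}(x)-\bar g_i(x))^2\\
&\le3K^2\,(U_{i+1}+U'_i+U_i).
\end{align*}
By Cauchy--Schwarz, $\E_{\sigma_s}(g_s-\bar g_0)^2\le7(M+1)K^2\D(g)$. The same bound holds at level $t$, and the lemma follows.
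\end{proof}

Averaging over $s$ and $t$ bounds the stationary variance of $g$ by $\Lambda\D(g)$. Since $NR\le n$, Lemma \ref{lem:dom}(i) also gives $\pi_i(x)\ge e^{-Cn}$. Now \eqref{eq:mix}, with $B=(M+1)\Lambda$, proves Theorem \ref{thm:general} for Mirror-tempering.

\subsection{Proof of Lemma \ref{lem:dom}}\label{sec:domproof}
Multiplying $A$ by a constant does not change the $\rho_k$, so assume that $\lambda_L=1$. Comparing $\lambda_L$ with the row sums of $T_L$ gives $\min A\le q^{-1/2}\le\max A$. Thus the entries of $A$ are bounded above and below by constants, and adding or deleting $O(R)$ edges changes a weight by a factor $\approx1$. In particular,
\begin{equation}\label{eq:concat}
m(\xi\xi')\approx m(\xi)\,m(\xi'),\qquad\text{and}\qquad m(\xi)\approx1\ \text{ if $\xi$ has length one.}
\end{equation}
It follows that $W_{F_{k+1}}(x)\approx W_{F_k}(x)$ for all $x$, which proves (i).

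\medskip
\noindent\underline{\bf The mirror inequalities.}
Let $\Theta=e^{L\Delta(2R)}$. By \eqref{eq:nonneg} we have $\Theta\ge1$ and $Lf=-\Delta(L)\le0$. Hence $\lambda_{2R}\le e^{\Delta(2R)}$.

Fix $1\le w\le L$, and write $S=S_w$ and $u(\xi)=h(\xi)^{1/2}m(\xi)$. If $e_\xi$ is the unit vector at $\xi$, then by the symmetry of $S$,
\[
u(\xi)^2=S^{2R}(\xi,\xi)=\|S^Re_\xi\|^2 .
\]
So $\|u\|^2=\Tr S^{2R}$. This trace is the partition function of a cylinder of circumference $2R$ and length $w$. Reading the cylinder along its length gives
\begin{equation}\label{eq:m0}
\|u\|^2=\big\langle\sqrt{h^\circ},\,T_{2R}^{\,w-1}\sqrt{h^\circ}\big\rangle\lesssim\lambda_{2R}^{w-1}\le\Theta .
\end{equation}
In particular $\|S\|^{2R}\le\Tr S^{2R}\lesssim\Theta$. Recalling that $2R\le d<3R$, we obtain from Cauchy--Schwarz
\begin{align}
\sum_\eta S^R(\xi,\eta)\,u(\eta)&\le\|S^Re_\xi\|\,\|u\|\lesssim\Theta^{1/2}\,u(\xi),\label{eq:m1}\\
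S^d(\xi,\eta)=\langle S^Re_\xi,\,S^{d-2R}S^Re_\eta\rangle&\lesssim\Theta^{1/2}\,u(\xi)\,u(\eta).\label{eq:m2}
\end{align}
Now take $w=L$. The entries of $T_L$ and $S_L$ agree up to constant factors, so $\|T_L^Re_\xi\|\approx u(\xi)$. Since $\|T_L\|=1$, for \emph{every} $r\ge R$ we have
\begin{equation}\label{eq:m3}
\sum_\eta T_L^r(\xi,\eta)\,u(\eta)=\langle T_L^Re_\xi,\,T_L^{r-R}u\rangle\lesssim\Theta^{1/2}\,u(\xi).
\end{equation}
This last bound is what prevents the losses from accumulating over the bands.

\medskip
\noindent\underline{\bf Summing out spins.}
For $F\subseteq F'$ in the chain, let $Q(F,F')$ be the sum of $W_{F'}/W_F$ over the spins in $F'\setminus F$. It is a function of the spins in $F$. We claim that
\begin{equation}\label{eq:Q}
Q(F,F')\lesssim\Theta^2 .
\end{equation}

First let $F=F_{j,i}$ and $F'=F_{j,i'}$ with $i<i'$, and take $w=i'-i$. The set $F'\setminus F$ is a rectangle of height less than $3R$. We drop the $O(R)$ horizontal edges at its left and right ends, and split the mirror weights at columns $i$ and $i'$ using \eqref{eq:concat}.

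\smallskip
\noindent\underline{Case 1:} $j=0$. Here $Q\approx\sum_\eta h(\eta)m(\eta)^2=\|u\|^2\lesssim\Theta$, by \eqref{eq:m0}.

\smallskip
\noindent\underline{Case 2:} $1\le j\le J$. The rectangle covers the piece of side $\xi=x_{(j-1)R}(i,i']$ and exposes its own top row $\eta$. By \eqref{eq:m1},
\[
Q\approx\sum_\eta S^R(\xi,\eta)\,\frac{h(\eta)^{1/2}}{h(\xi)^{1/2}}\cdot\frac{m(\eta)}{m(\xi)}
=\frac1{u(\xi)}\sum_\eta S^R(\xi,\eta)u(\eta)\lesssim\Theta^{1/2}.
\]

\smallskip
\noindent\underline{Case 3:} $j=J+1$. The rectangle covers both $\xi=x_{JR}(i,i']$ and $\eta=x_0(i,i']$. By \eqref{eq:m2}, $Q\approx S^d(\xi,\eta)/(u(\xi)u(\eta))\lesssim\Theta^{1/2}$.

\smallskip
Next let $F=F_{j,0}$ and $F'=F_{j',0}$ with $1\le j<j'\le J+1$, and let $\xi$ be the top row of $F$. This time we drop no edges. Since $h^\circ/h$ is bounded above and below, \eqref{eq:m3} gives
\[
Q=\sum_\eta T_L^{(j'-j)R}(\xi,\eta)\,\frac{h^\circ(\eta)^{1/2}m(\eta)}{h^\circ(\xi)^{1/2}m(\xi)}\lesssim\Theta^{1/2}.
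\]
Finally, a general pair $F_{j,i}\subseteq F_{j',i'}$ with $j<j'$ is covered by at most three of these steps, through $F_{j+1,0}$ and $F_{j',0}$. This proves \eqref{eq:Q}.

\medskip
\noindent\underline{\bf Normalization.}
Let $K_0=e^{CR}\Theta^2$ be the bound in \eqref{eq:Q}, and let $Z_k$ be the sum of $W_{F_k}$ over the spins in $F_k$. Then $Z_k\le K_0Z_j$ for $j\le k$. We have $Z_0=1$. Also $Z_N=\Tr T_L^L\ge1$, because $L$ is even or $T_L$ is positive semidefinite. Hence $K_0^{-1}\le Z_k\le K_0$ for every $k$. The marginal of $\rho_k$ on $F_j$ is therefore at most
\[
K_0\,W_{F_j}/Z_k\le K_0^3\,W_{F_j}/Z_j ,
\]
which proves (ii). \qed

\section{Polynomial Mixing of Mirror-swap}\label{sec:swap}

Zheng \cite{Z} showed that rapid mixing of swapping implies rapid mixing of tempering. We need the opposite direction for our distributions. The obstacle is that a replica traveling through the levels displaces all the replicas it passes, and this can cost an exponential factor. We pay for it by first moving a second replica from the most expensive level to the cheapest one.

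\begin{lemma}\label{lem:swap}
For every function $\psi$ on $\Omega^{M+1}$ we have $\Var_\Pi(\psi)\le C\Lambda M^4\,\D_\Pi(\psi)$, where $\D_\Pi$ refers to the moves of the swapping chain.
\end{lemma}

Since $\min\Pi\ge e^{-CnM}$, this lemma and \eqref{eq:mix} complete the proof of Theorem \ref{thm:general}.

\begin{proof}
Write $X\asymp Y$ if $X/Y$ is bounded above and below by constants. Let $\ell_i=\log(\pi_{i+1}/\pi_i)$. For $kn\le i<(k+1)n$ we have
\[
\ell_i=n^{-1}\log(\rho_{k+1}/\rho_k)+c_i,
\]
where $c_i$ does not depend on the configuration. By Lemma \ref{lem:dom}(i), both terms are at most $CR/n$ in absolute value. So for every interval $I$ of indices and any configurations $y_j$,
\begin{equation}\label{eq:smooth}
|\ell_i|\le C,\qquad\Big|\sum_{j\in I}\big(\ell_{j+1}(y_j)-\ell_j(y_j)\big)\Big|\le C .
\end{equation}
For the second bound, the $c_j$ telescope, the other terms cancel for all but at most $N$ values of $j$, and $NR\le n$. By the first bound, a swap changes $\Pi$ by at most a constant factor.

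For a list $y=(y_0,\dots,y_{p-1})$ with $p\le M$, and for $0\le s\le M$, put
\[
a_y(s)=\exp\Big(\sum_{s\le j<p}\ell_j(y_j)\Big),\qquad b_y=\prod_{j<p}\pi_j(y_j).
\]
Thus $a_y(s)$ is the change in weight when the entries from position $s$ on are moved up one level.

\medskip
\noindent\underline{\bf Two tagged replicas.}
Let $y$ have $M-1$ entries. Given two tempering states $(x,s)$ and $(z,t)$, insert $x$ into $y$ at position $\min(s,M-1)$, and then insert $z$ at position $t$. Call the resulting swapping state $\iota_y(x,s;z,t)$. In it, $x$ is within one level of $s$, and each $y_j$ has moved up by zero, one or two levels. By \eqref{eq:smooth},
\begin{equation}\label{eq:prod}
\Pi\big(\iota_y(x,s;z,t)\big)\asymp b_y\cdot a_y(s)\pi_s(x)\cdot a_y(t)\pi_t(z).
\end{equation}
Let $\D^y$ be the form of the tempering graph with weights $a_y(s)\pi_s(x)$. Let $g_y=\psi\circ\iota_y$, and define
\[
\mathcal E_y=\sum_{z,t}a_y(t)\pi_t(z)\,\D^y\big(g_y(\,\cdot\,;z,t)\big)+\sum_{x,s}a_y(s)\pi_s(x)\,\D^y\big(g_y(x,s;\,\cdot\,)\big).
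\]
Under $\iota_y$, a level move of $x$ or $z$ becomes a level move. Changing $t$ by one becomes a swap. Changing $s$ by one becomes at most three swaps, three being needed when $z$ is in the way. A given move of the swapping chain arises in this way from at most $CM^2$ terms, because the positions of the two tagged replicas determine the term up to a bounded number of choices. By \eqref{eq:prod},
\begin{equation}\label{eq:embed}
\sum_yb_y\,\mathcal E_y\le CM^2\,\D_\Pi(\psi).
\end{equation}

\medskip
\noindent\underline{\bf Choosing the second replica.}
By Efron--Stein,
\[
\Var_\Pi(\psi)\le\sum_{i,X,x'}\Pi(X)\,\pi_i(x')\big(\psi(X)-\psi(X')\big)^2,
\]
where $X'$ is obtained from $X$ by replacing its $i$th entry $x$ with $x'$.

Fix $i$ and $X$, and let $y'$ be $X$ with the $i$th entry deleted. Choose $j\le M-1$ minimizing $a_{y'}(j)$. Let $z=y'_j$, and let $y$ be $y'$ with this entry deleted. By \eqref{eq:smooth}, $a_y(s)\asymp a_{y'}(s)$ for all $s$. We can write $X=\iota_y(x,s;z,t)$ and $X'=\iota_y(x',s;z,t)$ with $|s-i|\le1$ and $|t-j|\le1$. In particular,
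\begin{equation}\label{eq:low}
a_y(t)\le C\min a_y .
\end{equation}
The data $(y,x,s,z,t)$ determine $i$ and $X$. So \eqref{eq:prod} gives
\begin{equation}\label{eq:ES}
\Var_\Pi(\psi)\le C\sum_yb_y\sum_{s,t}a_y(s)a_y(t)\;\E\big(g_y(x,s;z,t)-g_y(x',s;z,t)\big)^2 .
\end{equation}
Here $t$ ranges only over levels satisfying \eqref{eq:low}, and $x,x'\sim\pi_s$ and $z\sim\pi_t$ are independent.

Let $t^*$ maximize $a_y$, and let $z'\sim\pi_{t^*}$ be independent of the rest. Split the difference in \eqref{eq:ES} along the path
\[
(x,s;z,t)\to(x,s;z',t^*)\to(x',s;z',t^*)\to(x',s;z,t).
\]
By Lemma \ref{lem:st}, its mean square is at most
\[
6\Lambda\,\E\,\D\big(g_y(x,s;\,\cdot\,)\big)+3\Lambda\,\E\,\D\big(g_y(\,\cdot\,;z',t^*)\big).
\]
Now $a_y(t)\D\le C\D^y$ by \eqref{eq:low}, and $a_y(s)\le a_y(t^*)$. Hence each term of the inner sum in \eqref{eq:ES} is at most $C\Lambda\mathcal E_y$. Summing over $s$ and $t$ and using \eqref{eq:embed} proves the lemma.
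\end{proof}

\section{The Potts Model on a Thin Cylinder}\label{sec:cyl}

It remains to prove Theorem \ref{thm:cyl}. At $\beta_c$, a long cylinder may alternate between ordered and disordered stretches. We have to show that this freedom contributes only exponentially little to the free energy.

\subsection{Preliminaries}
The \emph{random-cluster measure} $\phi_{G,v}$ of a finite multigraph $G$ gives a set $\omega$ of \emph{open} edges probability $v^{|\omega|}q^{k(\omega)}/Z_G(v)$. Here $k(\omega)$ is the number of connected components, or \emph{clusters}. For $v=e^\beta-1$, the normalizer $Z_G(v)$ is the Potts partition function, and $\beta_c$ corresponds to $v=\sqrt q$. We use the following standard facts \cite[Chapters 3, 4 and 6]{Gr}.
\begin{itemize}
\item Conditioning an edge to be closed or open amounts to deleting or contracting it.
\item The law of any given set of edges increases stochastically when other edges are added, when vertices are identified, and when $v$ is raised.
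\item If $G$ is connected and planar, the duals of the closed edges have law $\phi_{G^*,q/v}$, and $Z_G(v)=q^{1-|V(G^*)|}\,v^{|E(G)|}\,Z_{G^*}(q/v)$.
\end{itemize}
Let $\phi^0_v$ be the free measure on $\Z^2$, the increasing limit of the measures on finite boxes. Let $\theta(v)$ be the probability under $\phi^0_v$ that a given edge is open. Integrating $\frac{d}{dv}\log Z_G=\E|\omega|/v$ on large boxes gives
\begin{equation}\label{eq:f}
f=\log q+2\int_0^v\frac{\theta(s)}s\,ds .
\end{equation}
We need one deep result.

\begin{theorem}[\cite{BD} for $v<\sqrt q$, \cite{DGHMT} for $v=\sqrt q$]\label{thm:decay}
Suppose that $q\ge1$ and $v<\sqrt q$, or that $q>4$ and $v=\sqrt q$. Then there are $C_0,c_0>0$ such that for all $r\geq 1$,
\[
\phi_v^0\big(\text{the cluster of $0$ reaches $\ell^\infty$-distance $r$}\big)\le C_0e^{-c_0r}.
\]
\end{theorem}

For $q\ge5$, monotonicity shows that the constants at $v=\sqrt q$ serve for all $v\le\sqrt q$. In the rest of the section, constants depend only on $q$, $C_0$ and $c_0$.

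\subsection{Bounding the Finite-Size Correction}
Fix $w\ge3$ and let $G_H$ be the cylinder $\Z_w\times\{1,\dots,H\}$. It is a planar graph with a bottom face and a top face, and
\[
\log\lambda_w=\lim_{H\to\infty}H^{-1}\log Z_{G_H}(v).
\]
The dual of $G_H$ is $G_{H-1}$ with two extra vertices. So $\lambda_w(v)=(v^2/q)^w\lambda_w(q/v)$, and $\Delta(w)$ takes the same value at $v$ and at $q/v$. We may therefore assume that $v\le\sqrt q$ and that Theorem \ref{thm:decay} applies.

A cycle \emph{winds} if it separates the bottom face from the top face, and a cluster winds if it contains such a cycle. If the cluster of a vertex $o$ does not wind, unrolling the cylinder maps it isomorphically to a subgraph of $\Z^2$ with $o$ at the origin. We call this subgraph its \emph{lift}. Let $\bar\phi_{G,v}$ be the measure $\phi_{G,v}$ conditioned on having no winding cluster.

The proof rests on two lemmas, which are proved in Section \ref{sec:tech}. The first says that without winding, the cylinder is less connected than the plane.

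\begin{lemma}\label{lem:lift}
Let $G$ be a subgraph of $G_H$ and let $o$ be a vertex of $G$. For every $s>0$, the lift of the cluster of $o$ under $\bar\phi_{G,s}$ is stochastically dominated, as a set of edges, by $\phi^0_s$.
\end{lemma}

The second says that a winding cluster rarely touches the free end of a cylinder, however long the cylinder is. Let $\delta_H(v)$ be the probability under $\phi_{G_H,v}$ that the cluster of a given vertex in the bottom row winds.

\begin{lemma}\label{lem:pinch}
For all $H$ we have $\delta_H(v)\le Ce^{-cw}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cyl}]
The lower bound is \eqref{eq:nonneg}. Let $\bar Z(v)$ be the contribution to $Z_{G_H}(v)$ from configurations with no winding cluster. By Lemma \ref{lem:lift}, each edge is open under $\bar\phi_{G_H,s}$ with probability at most $\theta(s)$. There are at most $2wH$ edges, and $\bar Z(0)=q^{wH}$. Integrating in $s$ and comparing with \eqref{eq:f}, we get
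\[
\bar Z(v)\le e^{fwH}.
\]

Now sample from $\phi_{G_H,v}$ and reveal the clusters one at a time, going through the vertices row by row from the bottom. Suppose we come to a vertex $o$ that is in no revealed cluster. The unrevealed part has the random-cluster law of a subgraph that contains no vertex below the row of $o$. By monotonicity, the cluster of $o$ winds with conditional probability at most $\delta_H(v)$. Hence
\[
\bar Z(v)/Z_{G_H}(v)\ge(1-\delta_H(v))^{wH}.
\]
Combining the two bounds with Lemma \ref{lem:pinch} and letting $H\to\infty$ gives $\Delta(w)\le-w\log(1-Ce^{-cw})$ for large $w$. This is at most $e^{-cw/2}$ once $w$ is large enough.
\end{proof}

\subsection{Proofs of Technical Lemmas}\label{sec:tech}
For independent percolation, the comparison of a graph with its cover is classical and needs no conditioning \cite{BS}. For $q>1$, an edge is more likely to be open when its endpoints are already connected. The conditioning removes this advantage for connections that go around the cylinder.

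\begin{proof}[Proof of Lemma \ref{lem:lift}]
We prove a more general statement by induction, and omit $s$ from the notation for the measures. Let $G$ be a finite multigraph whose oriented edges carry integer labels that change sign under reversal. Its \emph{cover} has vertex set $V(G)\times\Z$. An edge from $a$ to $b$ with label $l$ gives an edge from $(a,j)$ to $(b,j+l)$ for each $j$.

Call a set of edges \emph{balanced} if the labels sum to zero around each of its cycles. Let $\bar\phi_G$ be the random-cluster measure conditioned on being balanced. A connected balanced subgraph containing $o$ has a unique lift containing $(o,0)$, with exactly one vertex over each of its vertices. Let $\widehat G$ be the union of all these lifts, which is a finite graph.

We claim that the lift of the cluster of $o$ under $\bar\phi_G$ is dominated by $\phi_{\widehat G}$. For the cylinder, give label $1$ to the edges from the last column to the first, and label $0$ to the others. Then balanced means non-winding and $\widehat G$ is a subgraph of $\Z^2$, so the claim implies the lemma.

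We use induction on the number of edges. If $o$ is isolated there is nothing to prove. A loop at $o$ with nonzero label is never open and is absent from $\widehat G$. A loop at $o$ with label zero is open with probability $s/(1+s)$ in both models, independently of everything else. So loops at $o$ can be deleted.

Let $e$ join $o$ to $b\ne o$. By renumbering the vertices over $b$, assume that $e$ has label $0$. Let $\hat e$ be its lift from $(o,0)$ to $(b,0)$. Every lift that contains $\hat e$ avoids the other vertices over $o$ and $b$. Hence
\[
\widehat{G\setminus e}\subseteq\widehat G\setminus\hat e,\qquad\widehat{G/e}\subseteq\widehat G/\hat e .
\]
Given that $e$ is closed or open, $\bar\phi_G$ becomes $\bar\phi_{G\setminus e}$ or $\bar\phi_{G/e}$. By induction and monotonicity, the lifted cluster is then dominated by $\phi_{\widehat G}$ conditioned on $\hat e$ being closed or open, respectively. The second of these conditional measures dominates the first. So it suffices to show that $e$ is no more likely to be open than $\hat e$.

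Let $p$ be the probability under $\bar\phi_{G\setminus e}$ that the lifted cluster contains $(b,0)$. On this event, opening $e$ multiplies the weight by $s$. If $o$ and $b$ are not connected, opening $e$ multiplies the weight by $s/q$. In the remaining case it is forbidden. So the odds that $e$ is open are at most
\[
s\Big(p+\frac{1-p}q\Big).
\]
The odds that $\hat e$ is open equal the same expression with $p$ replaced by the probability $\hat p$ that $(o,0)$ and $(b,0)$ are connected under $\phi_{\widehat G\setminus\hat e}$. By induction $p\le\hat p$, and the expression is nondecreasing in $p$ since $q\ge1$.
\end{proof}

For Lemma \ref{lem:pinch}, the idea is that if the disordered phase could easily change to the ordered phase, then by duality it could change back at once. That would leave an ordered ring held together by a single edge, and removing this edge would produce a long cluster that does not wind. This reflects the expected relation between the order--disorder surface tension and the disordered correlation length \cite{BJ}.

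\begin{proof}[Proof of Lemma \ref{lem:pinch}]
Let $\omega$ have law $\phi=\phi_{G_{2H},v}$, and let $o$ be a vertex in the bottom row. Given the union of all winding clusters, the rest of $\omega$ has law $\bar\phi_{G,v}$, where $G$ is the subgraph on the remaining vertices. So Lemma \ref{lem:lift} and Theorem \ref{thm:decay} give
\begin{equation}\label{eq:nowind}
\phi\big(\text{the cluster of $o$ does not wind and its lift has radius}\ge r\big)\le C_0e^{-c_0r},
\end{equation}
where the radius is the largest $\ell^\infty$-distance from the origin.

\medskip
\noindent\underline{\bf The first winding cycle.}
Order the edges from the bottom up, placing the vertical edges that enter a row from below before the horizontal edges of that row. Let $e$ be the first edge, if there is one, such that the open edges up to and including $e$ contain a winding cycle $\gamma$. A vertical edge closes no cycle at its turn, so $e$ is horizontal. Let $y$ be its row.

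Let $\mathcal A$ be the event that $y\le H$ and that $o$ is joined to $e$ by open edges of $G_y$. For a given edge $e$ in row $y$, the event that $\mathcal A$ occurs with this edge depends only on the edges of $G_y$. We claim that
\[
\phi(\mathcal A)\ge\delta_H(v).
\]
By monotonicity, with probability at least $\delta_H(v)$ the cluster of $o$ in the restriction of $\omega$ to $G_H$ winds. Then $y\le H$. Suppose that $o$ is not joined to $\gamma$ within $G_y$. Every vertex of row $y$ lies on or above $\gamma$, so the cluster of $o$ lies strictly below $\gamma$ and misses row $y$. Its winding cycle then consists of edges earlier than $e$, a contradiction. This proves the claim.

Next, the face below $e$ is joined to the bottom face by a dual path that crosses only closed edges. To see this, work in the planar graph $G_y$ and consider the open edges up to $e$. Without $e$ they do not separate the bottom and top faces of $G_y$, and with $e$ they do. So a dual path avoiding all of them leads from the bottom face to the face below $e$. This path never enters the top face, and hence crosses no horizontal edge of row $y$. All the edges it crosses are therefore earlier than $e$, and they are closed.

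\medskip
\noindent\underline{\bf A dual cycle just above it.}
Condition on $\mathcal A$, on $e$, and on the edges of $G_y$. The law of the other edges is dominated by the random-cluster measure in which all of row $y$ is identified to one vertex. The dual of that graph contains a copy of $G_H$ whose bottom row consists of the faces just above row $y$. So with conditional probability at least $\delta_H(q/v)$, the face above $e$ is joined to a winding dual cycle $\gamma^*$ above row $y$, where the path and the cycle cross only closed edges.

Let $\mathcal B$ be the event that $\mathcal A$ occurs and this happens. Since $q/v\ge v$,
\[
\phi(\mathcal B)\ge\delta_H(v)\,\delta_H(q/v)\ge\delta_H(v)^2 .
\]

\medskip
\noindent\underline{\bf Cutting the ring.}
For $\omega\in\mathcal B$, let $\omega'$ be obtained by closing $e$. The endpoints of $e$ stay connected through $\gamma\setminus e$, so $\phi(\omega)=v\,\phi(\omega')$.

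In $\omega'$, the bottom face is joined to $\gamma^*$ by a dual path crossing only closed edges. The cluster of $o$ lies below $\gamma^*$, and a winding cycle in it would block this path. So the cluster of $o$ in $\omega'$ does not wind. It still contains $\gamma\setminus e$, so its lift has radius $r\ge(w-1)/2$.

Given $\omega'$, there are at most $(2r+1)^2$ possibilities for $e$, since it is a horizontal edge whose left endpoint is in this cluster. By \eqref{eq:nowind},
\[
\delta_H(v)^2\le\phi(\mathcal B)\le\sqrt q\sum_{r\ge(w-1)/2}(2r+1)^2\,C_0e^{-c_0r},
\]
which is exponentially small in $w$, uniformly in $H$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BD} V.~Beffara and H.~Duminil-Copin. The self-dual point of the two-dimensional random-cluster model is critical for $q\ge1$. \emph{Probab. Theory Related Fields} 153, 2012.

\bibitem{BS} I.~Benjamini and O.~Schramm. Percolation beyond $\Z^d$, many questions and a few answers. \emph{Electron. Commun. Probab.} 1, 1996.

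\bibitem{BR} N.~Bhatnagar and D.~Randall. Simulated tempering and swapping on mean-field models. arXiv:1508.04521, 2015.

\bibitem{BCHPT} C.~Borgs, J.~Chayes, T.~Helmuth, W.~Perkins and P.~Tetali. Efficient sampling and counting algorithms for the Potts model on $\Z^d$ at all temperatures. \emph{Proc. STOC}, 2020.

\bibitem{BCT} C.~Borgs, J.~Chayes and P.~Tetali. Tight bounds for mixing of the Swendsen--Wang algorithm at the Potts transition point. \emph{Probab. Theory Related Fields} 152, 2012.

\bibitem{BI} C.~Borgs and J.~Imbrie. Finite-size scaling and surface tension from effective one dimensional systems. \emph{Comm. Math. Phys.} 145, 1992.

\bibitem{BJ} C.~Borgs and W.~Janke. An explicit formula for the interface tension of the 2D Potts model. \emph{J. Physique I} 2, 1992.

\bibitem{BKM} C.~Borgs, R.~Koteck\'y and S.~Miracle-Sol\'e. Finite-size scaling for Potts models. \emph{J. Stat. Phys.} 62, 1991.

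\bibitem{CW} N.~Calkin and H.~Wilf. The number of independent sets in a grid graph. \emph{SIAM J. Discrete Math.} 11, 1998.

\bibitem{DGHMT} H.~Duminil-Copin, M.~Gagnebin, M.~Harel, I.~Manolescu and V.~Tassion. Discontinuity of the phase transition for the planar random-cluster and Potts models with $q>4$. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 54, 2021.

\bibitem{FILS} J.~Fr\"ohlich, R.~Israel, E.~Lieb and B.~Simon. Phase transitions and reflection positivity I. \emph{Comm. Math. Phys.} 62, 1978.

\bibitem{GG} S.~Ganguly and R.~Gheissari. Polynomial mixing for 2D Ising with plus boundary conditions. arXiv:2611.31180, 2026.

\bibitem{Gey} C.~Geyer. Markov chain Monte Carlo maximum likelihood. \emph{Proc. 23rd Symposium on the Interface}, 1991.

\bibitem{GL} R.~Gheissari and E.~Lubetzky. Mixing times of critical 2D Potts models. \emph{Comm. Pure Appl. Math.} 71, 2018. arXiv:1607.02182.

\bibitem{GS} R.~Gheissari and A.~Sinclair. Spatial mixing and the random-cluster dynamics on lattices. \emph{Proc. SODA}, 2023.

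\bibitem{Gr} G.~Grimmett. \emph{The Random-Cluster Model}. Springer, 2006.

\bibitem{LS} H.~Lee and Z.~Shen. Improved bound for mixing time of parallel tempering. arXiv:2304.01303, 2023.

\bibitem{LPW} D.~Levin, Y.~Peres and E.~Wilmer. \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.

\bibitem{MZ} N.~Madras and Z.~Zheng. On the swapping algorithm. \emph{Random Structures Algorithms} 22, 2003.

\bibitem{MP} E.~Marinari and G.~Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.} 19, 1992.

\bibitem{NH} T.~Neuhaus and J.~Hager. 2D crystal shapes, droplet condensation, and exponential slowing down in simulations of first-order phase transitions. \emph{J. Stat. Phys.} 113, 2003.

\bibitem{Ru} P.~Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551, 2026.

\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.} 82, 1989.

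\bibitem{WSH} D.~Woodard, S.~Schmidler and M.~Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. \emph{Ann. Appl. Probab.} 19, 2009.

\bibitem{Z} Z.~Zheng. On swapping and simulated tempering algorithms. \emph{Stochastic Process. Appl.} 104, 2003.

\end{thebibliography}

\end{document}
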